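# Trading Width for Noise Tolerance in Inductive Belief Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive belief merging learns a DNF from inconsistent data by counting the terms that must be added or deleted to fit each example. A mislabelled positive instance is charged once for every term that covers it, so the target itself may be far from its own training set. We ask how much robustness is gained when the learner may use longer terms than the target. For $k$-DNF targets, $K$-DNF hypotheses, uniform instances and random label noise, we show that the largest tolerable noise rate, at any fixed accuracy, is
$$\exp\left(-\Theta\left(1+\frac{k}{\log(2K/k)}\right)\right).$$
This holds for all $K\ge k$, both for exact merging and for the greedy algorithm MergeDnf. The proof rests on a tight trade-off between the width of an approximating DNF and the average number of its terms that an instance satisfies.

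## 1 Introduction

A version space [1] becomes empty as soon as no concept fits the data. Koriche and Quinqueton [2] addressed this difficulty by keeping the $k$-DNF concepts of least total distance to the examples. The resulting robust version space is never empty, and their algorithm MergeDnf approximates its optimal distance. The same objective was later used in interpretable rule learning under the name of *Hamming loss* [3, 4].

The experiments in [2] show that accuracy varies with the width of the hypotheses, and the choice of this width is left open. For merging, there is a special reason to choose a width larger than that of the target. Extra literals can reduce the overlap between terms, and overlap multiplies the cost of a wrong label. How much noise tolerance do these literals buy?

Earlier studies of noise do not answer this question. Lawless, Dash, Günlük and Wei [5] show that, for suitably chosen data and candidate rules, minimizing Hamming loss can be arbitrarily worse than minimizing classification error. On the other hand, Angluin and Laird [6] show that formulas of fixed width can be learned, by a different method, at every noise rate below $1/2$. Our question therefore concerns the merging operator itself.

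A second line of work concerns the approximation of DNF. Improving on Gopalan, Meka and Reingold [7], Lovett, Wu and Zhang [8] prove that $2^{O(k)}$ terms of a $k$-DNF approximate it to any fixed accuracy. This bounds the overlap by $2^{O(k)}$ at width $k$. Those terms involve $2^{O(k)}$ variables, so the overlap can be removed altogether at width $2^{O(k)}$, as Friedgut's junta theorem [9] also shows. Neither bound says what happens between these extremes.

We determine the whole trade-off, up to constant factors in the exponent. The overlap needed at width $K$, and the inverse of the tolerable noise rate, are both exponential in $k/\log(2K/k)$.

Section 2 defines the model and states the main result. Section 3 decomposes a distribution into pieces that are close to uniform on subcubes. Section 4 uses this tool to build approximations with little overlap, and Section 5 proves the matching lower bound.

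## 2 Inductive Belief Merging under Noise

We first recall the framework of [2], and then introduce noise.

### 2.1 Preliminaries

An *instance* is a point $x\in\{-1,1\}^n$, and $x^j$ is obtained by flipping its $j$th coordinate. The uniform distribution is denoted $\mu$. A *$K$-term* $t$ is a satisfiable conjunction of $|t|\le K$ literals, and a *$K$-DNF* is a set of $K$-terms. When a formula is used as an event, it stands for its set of models. The *load* of a DNF $\varphi$ is the expected number of satisfied terms:
$$\Lambda(\varphi)=\sum_{t\in\varphi}\mu(t).$$

A *training set* $E$ is a multiset of labelled instances, with positive part $E_p$ and negative part $E_n$. Let $w(t,P)$ be the number of examples of $P$ that satisfy $t$. The merging distance of [2] equals
$$d(\varphi,E)=|\{e\in E_p : e\text{ does not satisfy }\varphi\}|+\sum_{t\in\varphi}w(t,E_n).$$
The *robust version space* $\triangle_K(E)$ is the set of its minimizers among $K$-DNF concepts.

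The algorithm MergeDnf starts with $P=E_p$. While $P$ is nonempty, it picks a $K$-term $t$ with $w(t,P)>0$ that minimizes $\min(1,w(t,E_n)/w(t,P))$, and removes from $P$ the examples that $t$ covers. Let $\pi$ be the resulting list. Let $w(t,\pi,E_p)$ be the number of examples removed by $t$, which is zero if $t$ is not in $\pi$. The two outputs are
$$S_\pi=\{t: w(t,E_n)<w(t,\pi,E_p)\},\qquad G_\pi=\{t: w(t,E_n)\le w(t,\pi,E_p)\}.$$
(The first inequality is printed in reverse in [2]. We follow the proof and the example given there.)

We call $\varphi$ *selected* if $\varphi\in\triangle_K(E)$, or if $S_\pi\subseteq\varphi\subseteq G_\pi$ for some run of the algorithm. We need only two properties of selected concepts. The second comes from the usual greedy covering argument [10].

**Lemma 1.** *Let $\varphi$ be selected.*

*(a) Every $t\in\varphi$ satisfies $w(t,E_n)\le w(t,E_p)$, and $\sum_{t\in\varphi}w(t,E_n)\le|E|$.*

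*(b) If $0<\beta\le1$ and some $K$-DNF $\psi$ has $d(\psi,E)\le\beta|E|$, then $d(\varphi,E)\le\beta\ln(e/\beta)\,|E|$.*

*Proof.* For $\varphi\in\triangle_K(E)$, compare $\varphi$ with $\varphi\setminus\{t\}$, with the empty concept, and with $\psi$.

For $S_\pi\subseteq\varphi\subseteq G_\pi$, part (a) follows from the definition of $G_\pi$. Moreover,
$$d(\varphi,E)\le\sum_t\min\bigl(w(t,E_n),w(t,\pi,E_p)\bigr).$$
Suppose that $u$ examples remain in $P$, and let $\theta\le1$ be the least quotient. Then $w(t,E_n)\ge\theta\,w(t,P)$ for every $K$-term $t$, so $d(\psi,E)\ge\theta u$. This step adds $\theta$ to the sum for each example it removes. Hence the sum is at most $\int_0^{|E|}\min(1,\beta|E|/u)\,du=\beta\ln(e/\beta)|E|$. ∎

### 2.2 Learning with Wider Terms

Fix a $k$-DNF *target* $f$ and a *noise rate* $0<\eta<1/2$. Examples are generated independently: $x$ is drawn from $\mu$, and its label $f(x)$ is flipped with probability $\eta$. The *error* of $\varphi$ is $\mu(\varphi\ne f)$.

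A statement holds *eventually* if, with probability one, it holds for every sufficiently long initial segment $E$ of the sequence of examples. For fixed $n$ there are finitely many concepts, so the strong law of large numbers applies to all of them at once.

*Example 1.* Let $f=v_1\vee\dots\vee v_j$. Its load is $j/2$, so wrong negative labels cost it $\eta j/2$ per example on average. The formula $v_1\vee(\neg v_1\wedge v_2)\vee(\neg v_1\wedge\neg v_2\wedge v_3)\vee\cdots$ has the same models and width $j$, but its load is below $1$. For this formula, the same cost is below $\eta$.

Throughout, $1\le k\le K$ and
$$L=\frac{k}{\log_2(2K/k)}.$$

**Theorem 1.** *There is an absolute constant $c>0$, and for every $0<\varepsilon<1/2$ a constant $C_\varepsilon$, with the following properties.*

*(i) If $\eta\le e^{-C_\varepsilon(1+L)}$, then for every $n$ and every $k$-DNF target, eventually every selected $K$-DNF has error at most $\varepsilon$.*

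*(ii) If $L\ge C_\varepsilon$ and $\eta\ge e^{-cL}$, then for some $n$ and some monotone $k$-DNF target, eventually every selected $K$-DNF has error greater than $\varepsilon$.*

When $L<C_\varepsilon$, part (i) already gives a constant noise rate, so the formula of the abstract holds in all cases. The tolerable rate is $e^{-\Theta(k)}$ for $K=O(k)$, and it is $e^{-o(k)}$ exactly when $K/k\to\infty$. Squaring the width gives $e^{-\Theta(k/\log k)}$. A rate independent of $k$ is tolerated exactly when $K=2^{\Omega(k)}$.

## 3 A Decomposition Theorem

Let $X$ have an arbitrary distribution $\nu$ on a cube $\{-1,1\}^n$. Write $X_{<i}$ for the coordinates before $i$, and $X_{-i}$ for all coordinates except $i$. Set
$$m_i=\mathbb E[X_i\mid X_{<i}],\qquad b_i=\mathbb E[X_i\mid X_{-i}].$$
We put $m_i=0$ after a prefix of probability zero, so that $\nu(x)=\prod_i(1+x_im_i(x))/2$ for all $x$.

The *deficiency* $D(\nu)$ is the relative entropy of $\nu$ with respect to the uniform distribution, in natural units. We also use two measures of the boundary of $\nu$:
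$$F(\nu)=\sum_i\mathbb E|b_i|^{3/2},\qquad H(\nu)=\sum_iH_i(\nu),$$
where
$$H_i(\nu)=1-\sum_x\sqrt{\nu(x)\nu(x^i)}=\mathbb E\Bigl[1-\sqrt{1-b_i^2}\Bigr].$$
If $\nu$ is uniform on a set, then $F(\nu)$ and $H(\nu)$ both equal the expected number of neighbours of $X$ outside that set.

Let $\kappa(u)$ be the deficiency of one bit of mean $u$. Since $\kappa''(u)=1/(1-u^2)$, we have
$$u^2/2\le\kappa(u)\le1-\sqrt{1-u^2}\le u^2.$$
The chain rule and Jensen's inequality then give, for every set $R$ of coordinates,
$$D(\nu)\le\sum_i\mathbb Em_i^2\le2D(\nu),\qquad D(\text{law of }X_R)\le\sum_{i\in R}H_i(\nu).\tag{1}$$
In particular, $D\le H\le F$.

A *refinement* of $\nu$ is a finite random variable $Y$, jointly distributed with $X$, together with a term $t_Y$ that is determined by $Y$ and always satisfied by $X$. We write $\nu_Y$ for the conditional law, given $Y$, of the coordinates that $t_Y$ leaves free. Our goal is a refinement with short terms and small deficiency.

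We alternate between revealing a weak random signal about $X$ and fixing the coordinates that the signal singles out. Decomposition by weak signals is the idea of stochastic localization [11]. Fixing coordinates to restore density appears in [12], and the entropy of squared martingale increments is used in [13].

Let $\|\cdot\|$ be the $L^{3/2}$ norm. We use the following inequalities of Doob, Burkholder [14] and Stein [15]. They hold, with an absolute constant $A_0$, for every martingale $(M_i,\mathcal F_i)_{i\le n}$ and all random variables $\xi_i$:
$$\bigl\|\max_i|M_i|\bigr\|\le3\|M_n\|,\qquad \Bigl\|\Bigl(\sum_i(M_i-M_{i-1})^2\Bigr)^{1/2}\Bigr\|\le A_0\|M_n\|,$$
$$\Bigl\|\Bigl(\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}]^2\Bigr)^{1/2}\Bigr\|\le A_0\Bigl\|\Bigl(\sum_i\xi_i^2\Bigr)^{1/2}\Bigr\|.$$

The first lemma bounds the boundary created by the signal.

**Lemma 2.** *Let $0<\lambda\le1/2$. Given $X$, let $Z_1,\dots,Z_n$ be independent Bernoulli variables of means $\lambda m_i^2$. Let $\nu^Z$ be the law of $X$ given $Z$. Then, for an absolute constant $A\ge1$,*
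$$\mathbb EH(\nu^Z)\le(1+8\lambda)H(\nu),\qquad\mathbb EF(\nu^Z)\le A\,F(\nu).$$

*Proof.* The *affinity* of two laws $P,Q$ is $\sum_z\sqrt{P(z)Q(z)}$. Fix a coordinate $j$. Let $\rho(x)$ be the affinity of the laws of the signal at $x$ and at $x^j$, and set
$$V(x)=\sum_{i>j}\bigl(m_i(x)-m_i(x^j)\bigr)^2.$$
Neither quantity depends on $x_j$. Bernoulli laws of means $a,a'\le1/2$ have affinity at least $1-(\sqrt a-\sqrt{a'})^2$. Affinities multiply over independent coordinates, so
$$1-\rho\le\min(1,\lambda V).\tag{2}$$

Two laws on $\{-1,1\}$ of means $u,v$ have affinity at most $\sqrt{1-(u-v)^2/4}\le e^{-(u-v)^2/8}$. Using the product formula for $\nu$, and summing successively over $x_n,x_{n-1},\dots,x_1$, we obtain
$$\sum_x\sqrt{\nu(x)\nu(x^j)}\;e^{V(x)/8}\le1.$$
Hence $\sum_x\sqrt{\nu(x)\nu(x^j)}\,V(x)\le8H_j(\nu)$. By (2),
$$\mathbb EH_j(\nu^Z)=1-\sum_x\sqrt{\nu(x)\nu(x^j)}\,\rho(x)\le(1+8\lambda)H_j(\nu).$$
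Summing over $j$ proves the first claim.

For the second, put $b'_j=\mathbb E[X_j\mid X_{-j},Z]$. Condition on $X_{-j}$. Let $p,q$ be the probabilities of $X_j=1$ and $X_j=-1$, and let $P,Q$ be the corresponding laws of $Z$. If $pq=0$, then $b'_j=b_j$. Otherwise, Bayes' rule gives
$$\mathbb E[(b'_j-b_j)^2\mid X_{-j}]=\sum_z\frac{4p^2q^2(P-Q)^2}{pP+qQ}\le\sum_z\frac{(P-Q)^2}{P+Q}\le4(1-\rho).$$
By (2) and conditional Jensen,
$$\|b'_j-b_j\|\le2\bigl\|\min(1,\sqrt V)\bigr\|.\tag{3}$$

For $j\le i\le n$, let $\mathcal F_i$ be generated by the $X_l$ with $l\le i$ and $l\ne j$. Let $M_i=\mathbb E[X_j\mid\mathcal F_i]$, so that $M_n=b_j$. For $i>j$, set
$$c_i=\mathbb E[X_i(M_i-M_{i-1})\mid\mathcal F_{i-1}]=\operatorname{Cov}(X_i,X_j\mid\mathcal F_{i-1}).$$
Conditioning further on $X_j$ shows that
$$|c_i|=\tfrac12(1-M_{i-1}^2)\,|m_i(X)-m_i(X^j)|.$$
Distinguishing whether or not $\max_i|M_i|\le1/2$, we get
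$$\min(1,\sqrt V)\le2\max_i|M_i|+3\Bigl(\sum_ic_i^2\Bigr)^{1/2}.$$
By the three martingale inequalities, with $\xi_i=X_i(M_i-M_{i-1})$, the right side has norm at most $(6+3A_0^2)\|b_j\|$. Thus (3) yields $\|b'_j\|\le(13+6A_0^2)\|b_j\|$. Since $\mathbb EF(\nu^Z)=\sum_j\|b'_j\|^{3/2}$, the claim follows. ∎

We measure progress by the potential $\Phi=2H-D$. By (1), $0\le H\le\Phi\le2F$.

**Lemma 3.** *For $0<\lambda\le1/2$ and $0<\tau\le1$, every $\nu$ has a refinement such that*
$$\mathbb E|t_Y|\le2e^{1+1/\lambda}\tau^{-2}D(\nu),\qquad\mathbb EF(\nu_Y)\le A\,F(\nu),$$
$$\mathbb E\Phi(\nu_Y)\le(1+16\lambda)\Phi(\nu)-\tfrac12D(\nu)+\tfrac12\sqrt\tau\,F(\nu).$$

*Proof.* Take $Z$ and $b'_i$ as in Lemma 2. Put
$$a_i=m_i^2,\qquad\hat a_i=\mathbb E[a_i\mid Z_{<i}],\qquad R=\{i:\hat a_i\ge\tau^2e^{-1-1/\lambda}\}.$$
Let $Y=(Z,X_R)$, and let $t_Y$ fix the coordinates of $R$ to their values in $X$. The first bound follows from Markov's inequality and (1). For $i\notin R$, the mean of coordinate $i$ under $\nu_Y$, given the other free coordinates, is $b'_i$. So the second bound follows from Lemma 2.

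Let $I$ be the mutual information of $X$ and $Z$, and let $J=\mathbb E\sum_{i\in R}H_i(\nu^Z)$. We have $\mathbb EH(\nu_Y)=\mathbb EH(\nu^Z)-J$. Also $\mathbb ED(\nu^Z)=D(\nu)+I$, so the chain rule and (1), applied to $\nu^Z$, give $\mathbb ED(\nu_Y)\ge D(\nu)+I-J$. Therefore
$$\mathbb E\Phi(\nu_Y)\le(1+16\lambda)\Phi(\nu)-I-J.\tag{4}$$

We now bound $\sum_i\mathbb Ea_i$ in three parts.

First, the law of $Z_{<i}$ given $X$ depends only on $X_{<i}$. Hence $\mathbb E[b'_i\mid X_{<i},Z_{<i}]=m_i$. The event $i\in R$ is determined by $Z_{<i}$, so Jensen's inequality gives
$$\sum_i\mathbb E[a_i\mathbf 1_{i\in R}]\le\sum_i\mathbb E[(b'_i)^2\mathbf 1_{i\in R}]\le2J.$$

Second, the relative entropy between Bernoulli laws of means $u$ and $v$ is at least $u\ln(u/v)-u+v$, which is nonnegative. By the chain rule for mutual information,
$$I\ge\lambda\sum_i\mathbb E\bigl[a_i\ln(a_i/\hat a_i)-a_i+\hat a_i\bigr]\ge\sum_i\mathbb E[a_i\mathbf 1_{i\notin R,\;a_i\ge\tau^2}].$$
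The last step holds because $\ln(a_i/\hat a_i)\ge1+1/\lambda$ on the indicated event.

Third,
$$\sum_i\mathbb E[a_i\mathbf 1_{a_i<\tau^2}]\le\sqrt\tau\sum_i\mathbb E|m_i|^{3/2}\le\sqrt\tau\,F(\nu).$$

Together with (1), these bounds give $D(\nu)\le2J+I+\sqrt\tau F(\nu)$. Substituting in (4) completes the proof. ∎

**Theorem 2.** *There is an absolute constant $B\ge2$ such that, for every integer $r\ge1$, every distribution $\nu$ on a cube has a refinement with*
$$\mathbb E|t_Y|\le B^rF(\nu),\qquad\mathbb ED(\nu_Y)\le\frac{B}{r}F(\nu).$$

*Proof.* For $r=1$, take the trivial refinement, in which $Y$ is constant and $t_Y$ is empty. For $r\ge2$, set $\lambda=1/r$ and $\sqrt\tau=(2A)^{-r}$. Apply Lemma 3 for $r$ rounds, each time to every conditional law produced by the previous round.

Let $D_l,F_l,\Phi_l$ be the expected values of $D,F,\Phi$ after $l$ rounds. Then $F_l\le A^lF_0$, so $\sqrt\tau\sum_{l<r}F_l\le F_0$. We also have $\Phi_0\le2F_0$ and
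$$\Phi_{l+1}\le(1+16/r)\Phi_l-\tfrac12D_l+\tfrac12\sqrt\tau F_l.$$
It follows that $\Phi_l\le3e^{16}F_0$ for all $l\le r$. Summing the recurrence and using $\Phi_r\ge0$, we find
$$\sum_{l<r}D_l\le100e^{16}F_0.$$
Stop after the number $l<r$ of rounds that minimizes $D_l$. The expected deficiency is at most $100e^{16}F_0/r$. The expected number of fixed coordinates is at most $2e^{1+r}(2A)^{4r}\cdot100e^{16}F_0$. Both bounds have the required form. ∎

Theorem 2 belongs to the study of isoperimetric stability proposed by Kahn and Kalai [16]. In that setting, Keevash, Lifshitz, Long and Minzer [17] show that a set with relative edge boundary $s\ge1$ has density $e^{-O(s)}$ in some subcube of codimension $O(s)$. Our application needs the factor $1/r$ in the exponent, and it needs a decomposition of the entire distribution.

## 4 An Approximation with Small Load

We apply the decomposition to the regions into which an ordered cover divides the target.

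**Theorem 3.** *For every $0<\gamma<1$ there is a constant $C'_\gamma$ such that the following holds. For every $k$-DNF $f$ and every $K\ge k$, there is a $K$-DNF $\psi$, each of whose terms extends a term of $f$, with*
$$\mu(f\wedge\neg\psi)\le\gamma,\qquad\Lambda(\psi)\le e^{C'_\gamma(1+L)}.$$

*Proof.* Order the terms of $f$ as $t_1,t_2,\dots$, and let $Q_a$ be the set of instances whose first satisfied term is $t_a$. For nonempty $Q_a$, let $\nu_a$ be the uniform distribution on $Q_a$, viewed on the coordinates that $t_a$ leaves free.

We begin with the standard edge count for DNF (see [18]). Suppose that $x\in Q_a$, that $j$ is free in $t_a$, and that $x^j\notin Q_a$. Then $x^j\in Q_{a'}$ for some $a'<a$. Since $x$ does not satisfy $t_{a'}$, coordinate $j$ occurs in $t_{a'}$. Each instance can therefore play the role of $x^j$ for at most $k$ values of $j$, and
$$\sum_a\mu(Q_a)F(\nu_a)\le k.\tag{5}$$

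Let $r$ be the largest positive integer with $k+5B^rk/\gamma\le K$. Refine every $\nu_a$ by Theorem 2 with this $r$. If there is no such integer, use the trivial refinements.

Now draw $X$ from $\mu$. If $X\in Q_a$, let $Y$ record both $a$ and the outcome of its refinement. Let $T_Y$ be $t_a$ together with the new literals, let $s_Y$ be the number of new literals, and let $D_Y$ be the deficiency of the law of $X$ given $Y$ within the subcube $T_Y$. If $X$ does not satisfy $f$, let $Y$ record this fact and put $s_Y=D_Y=0$. By (5),
$$\Pr[s_Y>K-k]\le\gamma/5,\qquad\mathbb ED_Y\le B_\gamma L,$$
where $B_\gamma$ depends only on $\gamma$. To check the second bound when $r$ exists, note that $\mathbb ED_Y\le Bk/r$ and $2K/k\le12B^{r+1}/\gamma$. When it does not exist, $\mathbb ED_Y\le k$ and $2K/k\le12B/\gamma$.

Let $U$ be any set of models of $f$ with $\mu(U)\ge\gamma$. The variable $u_Y=\Pr[X\in U\mid Y]$ is at least $\gamma/2$ with probability at least $\gamma/2$. By Markov's inequality, some value of $Y$ satisfies all three conditions
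$$u_Y\ge\gamma/2,\qquad|T_Y|\le K,\qquad D_Y\le5B_\gamma L/\gamma.$$
The data processing inequality gives $D_Y\ge u_Y\ln(1/\mu(U\mid T_Y))-\ln2$. Hence
$$\mu(U\mid T_Y)\ge\alpha,\qquad\text{where }\ \alpha=\exp\Bigl(-\frac2\gamma\Bigl(\ln2+\frac{5B_\gamma L}{\gamma}\Bigr)\Bigr).$$

Start with $\psi$ empty. While the set $U$ of uncovered models of $f$ has measure at least $\gamma$, add such a term to $\psi$. Each added term has measure at most $1/\alpha$ times the measure that it newly covers. So the process ends with $\Lambda(\psi)\le1/\alpha$. ∎

*Proof of Theorem 1(i).* Choose $\gamma>0$ such that $\beta=4\gamma$ satisfies $\beta\le1$ and $\beta\ln(e/\beta)+2\gamma\le\varepsilon$. Take $\psi$ from Theorem 3. If $C_\varepsilon$ is large enough, then $\eta\le\gamma$ and $\eta\Lambda(\psi)\le\gamma$.

Since $\psi$ implies $f$, the expected contribution of one example to $d(\psi,E)$ is at most $\gamma+\eta+\eta\Lambda(\psi)\le3\gamma$. So eventually $d(\psi,E)\le\beta|E|$. By Lemma 1(b), every selected $\varphi$ then has $d(\varphi,E)\le\beta\ln(e/\beta)|E|$.

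The number of examples on which $\varphi$ differs from $f$ is at most $d(\varphi,E)$ plus the number of flipped labels. By the law of large numbers, the error of every selected $\varphi$ is eventually at most $\beta\ln(e/\beta)+2\gamma\le\varepsilon$. ∎

## 5 A Matching Lower Bound

We now build a target for which every term worth selecting lies almost entirely in an atypical set. Its components are the tribes of Ben-Or and Linial [19].

**Lemma 4.** *Let $c=10^{-7}$ and $0<\delta<1/4$. If $L$ is large enough in terms of $\delta$, there are a monotone $k$-DNF $f$ and a set $U$ of instances such that $\mu(f)\ge1/2-2\delta$, $\mu(U)\ge1-\delta$, and every $K$-term $t$ satisfies*
$$\mu(f\mid t)\ge1/2\quad\Longrightarrow\quad\mu(U\mid t)\le e^{-2cL}.$$

*Proof.* Put $\ell=\lceil20\log_2(2K/k)\rceil$, $h=\lfloor k/\ell\rfloor$ and $q=2^{-\ell}$. For large $L$,
$$h\ge\frac{k}{2\ell}\ge\frac{L}{42},\qquad Kq\le h\ell\,2^{-19\ell/20}\le\frac h{100}.\tag{6}$$

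*The target.* A *tribe* is a conjunction of $\ell$ variables. A *block* is a disjunction of $12/q$ tribes, and a *group* is a conjunction of $h$ blocks. All tribes use disjoint variables. A block is false with probability $\sigma=(1-q)^{12/q}\in[e^{-24},e^{-12}]$, and a group is true with probability $p=(1-\sigma)^h$.

Define $\zeta\in(1/8,1)$ by $1-e^{-\zeta}=1/2-3\delta/2$, and let $f$ be the disjunction of $N=\lfloor\zeta/p\rfloor$ groups. Expanding the groups gives a monotone DNF of width $h\ell\le k$. We have
$$e^{\sigma h}\le1/p\le e^{2\sigma h},$$
so $N$ grows exponentially with $h$. For large $h$, the measure $\mu(f)=1-(1-p)^N$ lies between $1/2-2\delta$ and $1/2-\delta$.

*The typical set.* Let $W_a$ count the true tribes of group $a$, and let $W=\sum_aW_a$. Define
$$U=\{W_a\le12h+h/20\text{ for all }a\}\cap\{W\le12hN+N^{2/3}\}.$$
For a sum $S$ of independent Bernoulli variables and $u,v\ge0$, Chernoff's bounds give
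$$\Pr[S\ge\mathbb ES+u]\le e^{-u^2/(3\mathbb ES)}\quad\text{if }u\le\mathbb ES,$$
$$\Pr[S\le v]\le e^{-u^2/(2(u+v))}\quad\text{if }\mathbb ES\ge u+v.\tag{7}$$
By the first bound,
$$1-\mu(U)\le Ne^{-h/14400}+e^{-N^{1/3}/(36h)}.$$
This tends to zero, because $N\le e^{2\sigma h}$ and $2e^{-12}<1/14400$.

*Conditioning on a term.* Let $t$ be a $K$-term with $\mu(f\mid t)\ge1/2$. Given $t$, the tribes remain independent. The *excess* of a tribe is the positive part of its conditional probability minus $q$. Let $\Delta_a$ be the total excess in group $a$. At most $K$ tribes lose probability, and each loses at most $q$. So (6) gives
$$\mathbb E[W_a\mid t]\ge12h+\Delta_a-\frac h{100},\qquad\mathbb E[W\mid t]\ge12hN+\sum_a\Delta_a-\frac h{100}.\tag{8}$$

A tribe of excess $y$ is false with conditional probability at least $(1-q)(1-y/(1-q))$. Hence a block of total excess $\Delta$ is false with conditional probability at least $\sigma(1-2\Delta)$, and true with conditional probability at most $(1-\sigma)e^{3\sigma\Delta}$. Group $a$ is therefore true with conditional probability at most $pe^{3\sigma\Delta_a}$. Since the groups are independent,
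$$\delta\le\mu(f\mid t)-\mu(f)\le p\sum_a\bigl(e^{3\sigma\Delta_a}-1\bigr).\tag{9}$$

There are two cases. First, suppose that $\Delta_a\ge h/12$ for some $a$. By (8), we may apply (7) to $W_a$ with $v=12h+h/20$ and $u=h/50$. This gives $\mu(U\mid t)\le e^{-h/65000}$.

Second, suppose that $\Delta_a<h/12$ for all $a$. Then
$$e^{3\sigma\Delta_a}-1\le3\sigma\Delta_ae^{\sigma h/4}\le\Delta_a\,p^{-1/4}.$$
So (9) gives $\sum_a\Delta_a\ge\delta p^{-3/4}\ge\delta N^{3/4}$. For large $h$, this exceeds $2N^{2/3}+h/100$. By (8), we may apply (7) to $W$ with $v=12hN+N^{2/3}$ and $u=N^{2/3}$. For large $h$, this gives $\mu(U\mid t)\le e^{-N^{1/3}/(26h)}\le e^{-h}$.

In both cases, (6) yields $\mu(U\mid t)\le e^{-2cL}$. ∎

For this target, every $K$-DNF that implies $f$ and has measure at least $2\delta$ has load at least $\delta e^{2cL}$. The exponent in Theorem 3 is therefore optimal, up to a constant factor, for every fixed $\gamma<1/2$.

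*Proof of Theorem 1(ii).* Take $\delta=(1/2-\varepsilon)/5$, and let $f$ and $U$ be given by Lemma 4.

Since $\eta<1/2$, a term with $\mu(f\mid t)<1/2$ eventually covers more negative than positive examples. Also, every term $t$ eventually has $w(t,E_n)\ge\eta\mu(t)|E|/2$. By Lemma 1(a), eventually every selected $\varphi$ contains only terms with $\mu(f\mid t)\ge1/2$, and has $\Lambda(\varphi)\le2/\eta$. For large $L$, it follows that
$$\mu(\varphi)\le1-\mu(U)+\sum_{t\in\varphi}\mu(t)\,\mu(U\mid t)\le\delta+2e^{-cL}\le2\delta.$$
The error of $\varphi$ is thus at least $\mu(f)-\mu(\varphi)\ge1/2-4\delta>\varepsilon$. ∎

## 6 Conclusion

In inductive belief merging, the width of the hypotheses governs noise tolerance even after the concept class contains the target. Multiplying the width by $2^r$, for $1\le r\le k$, divides the exponent of the tolerable noise rate by $\Theta(r)$. The greedy algorithm obeys the same law as exact merging. With much more noise, the robust version space is still nonempty, but all of its members may reject almost every instance.

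Some assumption on the instances is necessary. In Lemma 4, replace each tribe by a single variable that is true with probability $q$, where $1/q$ is an integer and $Kq\le k/100$, and take $h=k$. The argument of Section 5 is unchanged. So for large $k$ and every $K$, there is a product distribution under which merging fails at a noise rate $e^{-\Omega(k)}$.

Two questions remain open. We have not determined the best dependence of $C_\varepsilon$ on $\varepsilon$. Nor do we know whether Theorem 1(i) holds when the wrong labels are placed adversarially. A bound on the load alone does not suffice there, since the adversary can choose the instances where many terms overlap.

## References

1. Mitchell, T.M.: Generalization as search. Artificial Intelligence **18** (1982) 203–226
2. Koriche, F., Quinqueton, J.: Robust k-DNF learning via inductive belief merging. In: Proceedings of ECML (2003) 229–240
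3. Su, G., Wei, D., Varshney, K.R., Malioutov, D.M.: Interpretable two-level Boolean rule learning for classification. arXiv:1511.07361 (2015)
4. Dash, S., Günlük, O., Wei, D.: Boolean decision rules via column generation. In: Advances in Neural Information Processing Systems 31 (2018)
5. Lawless, C., Dash, S., Günlük, O., Wei, D.: Interpretable and fair Boolean rule sets via column generation. Journal of Machine Learning Research **24** (2023)
6. Angluin, D., Laird, P.: Learning from noisy examples. Machine Learning **2** (1988) 343–370
7. Gopalan, P., Meka, R., Reingold, O.: DNF sparsification and a faster deterministic counting algorithm. Computational Complexity **22** (2013) 275–310
8. Lovett, S., Wu, K., Zhang, J.: Decision list compression by mild random restrictions. In: Proceedings of STOC (2020). arXiv:1909.10658
9. Friedgut, E.: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica **18** (1998) 27–35
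10. Chvátal, V.: A greedy heuristic for the set-covering problem. Mathematics of Operations Research **4** (1979) 233–235
11. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields **176** (2020) 737–755
12. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing **45** (2016) 1835–1869
13. Falik, D., Samorodnitsky, A.: Edge-isoperimetric inequalities and influences. Combinatorics, Probability and Computing **16** (2007) 693–712
14. Burkholder, D.L.: Martingale transforms. Annals of Mathematical Statistics **37** (1966) 1494–1504
15. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press (1970)
16. Kahn, J., Kalai, G.: Thresholds and expectation thresholds. Combinatorics, Probability and Computing **16** (2007) 495–502
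17. Keevash, P., Lifshitz, N., Long, E., Minzer, D.: Hypercontractivity for global functions and sharp thresholds. Journal of the American Mathematical Society **37** (2024). arXiv:1906.05568
18. Boppana, R.B.: The average sensitivity of bounded-depth circuits. Information Processing Letters **63** (1997) 257–261
19. Ben-Or, M., Linial, N.: Collective coin flipping. In: Randomness and Computation, Academic Press (1990) 91–115
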